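# Sharp control of the KL divergence by the Lagrangian loss in two- and three-dimensional Keller–Segel chemotaxis systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrangian neural solvers for the Keller–Segel (KS) system minimize the mean square $\mathcal L$ of a velocity residual. We determine how well $\mathcal L$ controls the Kullback–Leibler (KL) divergence from the exact solution, for every mass and on every compact time interval before blow-up. In three dimensions, the time integral of the KL divergence is at most $C\mathcal L$, with no smallness condition and with $C$ independent of the approximation. Pointwise in time, the worst error among flows with small loss $\ell$ and large peak density $P$ has exact order $\ell\,(1+\log P/\log(1/\ell))$. In two dimensions, the pointwise error is linear in the loss for every mass if the loss is small, and for every loss if the mass is subcritical. At the critical mass, without advection, control holds exactly below the loss level $V_0/T$, where $V_0$ is the initial variance and $T$ is the final time. These results correct and sharpen the error estimate of Feng, Ng and Zhang for the DeepLagrangian method.

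## 1. Introduction

Cells that follow a chemical signal which they also emit tend to aggregate. In the parabolic–elliptic KS model [14], the cell density divided by its total mass $M$ solves

$$\partial_t\rho+\nabla\cdot(\rho\mathbf v)=\nabla\cdot\big(\mu\nabla\rho+\kappa\rho\,\nabla\mathcal K*\rho\big),\qquad \rho(\cdot,0)=\rho^0,\qquad x\in\mathbb R^d. \tag{1.1}$$

Here $\mu>0$ is the motility, $\kappa=\chi M$ with attraction rate $\chi>0$, and $\mathbf v$ is a given flow. The kernel is $\mathcal K=\frac1{2\pi}\log|x|$ for $d=2$ and $\mathcal K=-\frac1{4\pi|x|}$ for $d=3$. Solutions may blow up in finite time.

Lagrangian solvers transport a probability density function (PDF) by a learned velocity and penalize its distance from the velocity prescribed by the equation. KL estimates for this approach are known for Fokker–Planck equations [4], and Shen and Wang [17] obtained them for Biot–Savart and repulsive Coulomb interactions. For (1.1), Feng, Ng and Zhang [8, Theorem 4.4] state that $\sup_t\mathbf{KL}\le C\mathcal L$ for all masses. Their proof takes the modulated energy to be nonnegative, whereas for attraction it is nonpositive (Section 3.4).

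Other results address parts of this difficulty. For logarithmic attraction on the torus, the modulated free energy method works at subcritical strength [5, 7]. Ji, Sun and Wu [13] prove weak–strong uniqueness for the perturbed equation on $\mathbb T^2$, as part of a large deviation analysis for weak attraction. Li and Liu [15, Theorem 3.5] give a KL bound on bounded domains for integrable forces, with an exponential constant that depends on the supremum of the divergence of the learned velocity. To our knowledge, no valid KL estimate with constants independent of the approximation was available in 3D or for supercritical mass.

This paper contributes the following.

- In 3D we prove, for every mass, a linear bound on the time-integrated KL divergence and a pointwise bound that depends only logarithmically on the peak density (Theorem 4.7).
- We show that the pointwise bound has the optimal order in both the loss and the peak (Theorem 5.1). In particular, no function of the loss alone bounds $\sup_t\mathbf{KL}$ in 3D.
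- In 2D we prove a linear pointwise bound for every mass at small loss. Without advection, it extends to all losses if and only if $\kappa<8\pi\mu$, and we find the exact threshold when $\kappa=8\pi\mu$ (Theorems 4.7 and 5.2).
- For the KRnet of [8] we obtain a bound that is uniform in the weights and at most linear in the depth (Corollary 4.8).

Section 2 fixes the assumptions, and Section 3 introduces the loss and the functionals. Section 4 proves the upper bounds, Section 5 proves their sharpness, and Section 6 concludes.

## 2. Lagrangian framework

Equation (1.1) is the continuity equation $\partial_t\rho+\nabla\cdot(\rho\mathcal A[\rho])=0$, where

$$\mathcal A[\rho]=\mathbf v-\mu\nabla\log\rho-\kappa\nabla\mathcal K*\rho .$$

Throughout, $d\in\{2,3\}$ and $\mathbf v=\mathbf v(x)$ is bounded together with all its derivatives. The PDF $\rho^0$ is smooth and bounded below by a Gaussian, and it and each of its derivatives have Gaussian decay. Let $\rho$ be the classical solution, let $T^*\le\infty$ be its maximal existence time, and fix $0<T<T^*$.

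Put $b=\mathbf v-\kappa\nabla\mathcal K*\rho$. On $[0,T]$, the function $\rho$ solves the linear equation $\partial_t\rho+\nabla\cdot(\rho b)=\mu\Delta\rho$, whose coefficients are smooth with bounded derivatives. The Gaussian estimates for such equations [1, 10] give $a\in(0,1]$ and $C_0$ such that

$$\rho\ge C_0^{-1}e^{-C_0|x|^2},\qquad \rho+|\nabla\rho|+|\partial_t\rho|+\frac{|\nabla\rho|^2}{\rho}\le C_0e^{-2a|x|^2}\quad\text{on }[0,T]. \tag{2.1}$$

For the last term, use $|\nabla\rho(x)|^2\le C\rho(x)\sup_{B(x,1)}(\rho+|\nabla^2\rho|)$, which follows from positivity and Taylor's formula. Unlike [8], we do not assume that $\mathcal A[\rho]$ is Lipschitz.

Unless stated otherwise, constants $C,c>0$ depend only on $d,\mu,\kappa,T,\|\mathbf v\|_{W^{1,\infty}},a$ and $C_0$. We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb R^d)$. Since $\nabla\mathcal K\in L^1+L^\infty$,

$$\big\||\nabla\mathcal K|*|g|\big\|_\infty\le C(\|g\|_1+\|g\|_\infty). \tag{2.2}$$

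In particular $\|b\|_{W^{1,\infty}}\le C$. In 3D we also have $\|\nabla\mathcal K*g\|_2\le C\|g\|_{6/5}$.

## 3. Methodology

### 3.1. Physics-informed Lagrangian loss

An *admissible flow* is a pair $(\sigma,u)$ on $\mathbb R^d\times[0,T]$ such that $\sigma(\cdot,t)$ is a PDF and $\partial_t\sigma+\nabla\cdot(\sigma u)=0$. The pair is smooth except at finitely many times, across which $\sigma$ is continuous. We also require, for some $\beta>0$,

$$\sigma\ge\beta e^{-|x|^2/\beta},\qquad \sigma+|\partial_t\sigma|+\frac{|\nabla\sigma|^2}{\sigma}+\sigma|u|^2\le\beta^{-1}e^{-\beta|x|^2}.$$

These bounds only justify differentiation under the integral and integration by parts. **No constant below depends on $\beta$.** In [8], the densities $\sigma$ and $\rho$ are denoted by $\bar\rho_\theta$ and $\bar\rho$.

The residual, the loss and the error are

$$\epsilon=u-\mathcal A[\sigma],\qquad \Lambda(t)=\int\sigma|\epsilon|^2,\qquad \mathcal L=\int_0^T\Lambda\,dt,\qquad \mathbf{KL}(t)=\int\sigma\log\frac\sigma\rho .$$

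To allow an initial error, set $\mathcal E=\mathbf{KL}(0)+\mathcal L$. With $f=\sigma-\rho$ and $w=\nabla\mathcal K*f$, we have $\nabla\cdot w=f$ and

$$\sigma u=\sigma(b-\kappa w+\epsilon)-\mu\nabla\sigma . \tag{3.1}$$

### 3.2. Time-dependent KRnet

In [8], $\sigma=p_z(\Phi_\theta^{-1})\,|\det\nabla\Phi_\theta^{-1}|$, where the prior $p_z$ is a Gaussian or a Gaussian mixture. Suppose that $\Phi_\theta^{-1}$ is a composition of $n$ coupling layers

$$(x_1,x_2)\mapsto\big(x_1,\ x_2\odot(1+\alpha\tanh\mathbf s(x_1,t))+\mathbf c\odot\tanh\mathbf t(x_1,t)\big).$$

Here $0<\alpha<1$, the vector $\mathbf c$ is trainable, and $\mathbf s,\mathbf t$ are networks with Swish activation.

Each layer and its inverse grow at most linearly and have derivatives of polynomial growth. The Jacobian determinant of a layer lies in $[(1-\alpha)^d,(1+\alpha)^d]$. Hence the flow is admissible, and for all weights

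$$\|\sigma(t)\|_\infty\le\|p_z\|_\infty(1+\alpha)^{dn}. \tag{3.2}$$

If $\sigma(\cdot,0)=\rho^0$, as assumed in [8, Theorem 4.4], then our conditions on $\rho^0$ hold automatically.

### 3.3. Truncated entropies

Let $W=1+a|x|^2$ and $A=\max\{2,\sup_{x,t}\rho e^W\}$. Define

$$\varphi=\min\{\log(\sigma/\rho),W\},\qquad \sigma^\flat=\rho e^\varphi\le A,\qquad \sigma^\sharp=\sigma-\sigma^\flat\ge0 .$$

Our first functional is $H=\int h\,dx$, where

$$h=\int_\rho^\sigma\min\Big\{\log\frac s\rho,W\Big\}ds=\sigma\varphi-\rho(e^\varphi-1)=\Big(\sigma^\flat\log\frac{\sigma^\flat}\rho-\sigma^\flat+\rho\Big)+W\sigma^\sharp . \tag{3.3}$$

Thus $0\le H\le\mathbf{KL}$. Cutting off a relative entropy at large densities is an idea used, with a different cutoff, by Fischer [9]. Here the slope is capped by a *convex* function, which gives the self-attraction of $\sigma^\sharp$ a favorable sign.

For $N\ge A$ we also use truncations in the spirit of Jäger and Luckhaus [12]:

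$$q_N=(\sigma-N)_+,\qquad G_N=\int g_N(\sigma)\,dx,\qquad g_N(s)=\int_0^s\log_+\frac rN\,dr .$$

We write $q=q_A$ and set $q_\infty=G_\infty=0$.

### 3.4. Comparison with the modulated free energy

The proof in [8] uses $E=\mu\mathbf{KL}+F$ and asserts that $F\ge0$. In fact,

$$F=\frac\kappa2\iint\mathcal K(x-y)f(x)f(y)\,dx\,dy=-\frac\kappa2\|w\|_2^2 .$$

So $E<\mu\mathbf{KL}$ whenever $\sigma\ne\rho$, and an upper bound on $E$ does not by itself bound the KL divergence. In 3D we will recover $\int_0^T\|w\|_2^2\,dt$ from the evolution of $H$. A truncated form of the modulated free energy of [5] then becomes useful.

## 4. Theoretical analysis

Let $(\sigma,u)$ be any admissible flow. Two lemmas hold in both dimensions. They are followed by two lemmas for $d=3$ and two for $d=2$.

**Lemma 4.1.** *For $t\in[0,T]$ we have $H(t)\le C\mathcal E$ and $\int\sigma W\le C(1+\mathcal E)$. If $d=3$, then also $\int_0^T\|w\|_2^2\,dt\le C\mathcal E$.*

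*Proof.* Put $f^\flat=\sigma^\flat-\rho$, $w^\flat=\nabla\mathcal K*f^\flat$ and $w^\sharp=\nabla\mathcal K*\sigma^\sharp$, so that $w=w^\flat+w^\sharp$. The inequality $s\log(s/r)-s+r\ge(\sqrt s-\sqrt r)^2$ and (3.3) give $|f^\flat|^2\le4\rho e^Wh$. The function $\rho e^W$ is bounded and integrable by (2.1), so

$$\|f^\flat\|_1^2+\|f^\flat\|_2^2+\int W\sigma^\sharp\le CH. \tag{4.1}$$

Splitting $\nabla\mathcal K$ into its $L^1$ and $L^\infty$ parts gives $\int\sigma^\flat|w^\flat|^2\le C(A\|f^\flat\|_2^2+\|f^\flat\|_1^2)$. Also $\|w^\flat\|_\infty\le C$ by (2.2). Therefore

$$\int\sigma|w^\flat|^2\le CH. \tag{4.2}$$

The integrand $h$ is $C^1$ in $(\sigma,\rho)$, with partial derivatives $\varphi$ and $1-e^\varphi$. By (3.1),

$$H'=\int\nabla\varphi\cdot\big[\sigma(b-\kappa w+\epsilon)-\mu\nabla\sigma-e^\varphi(\rho b-\mu\nabla\rho)\big].$$

We have $\nabla\sigma=\nabla\sigma^\sharp+e^\varphi\nabla\rho+\sigma^\flat\nabla\varphi$. Moreover $\nabla\varphi=\nabla W$ on $\{\sigma^\sharp>0\}$, and $\nabla\sigma^\sharp=0$ almost everywhere else. Hence

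$$H'+\mu\int\sigma^\flat|\nabla\varphi|^2=I_1+I_2+I_3+I_4,$$

where

$$I_1=\int\sigma^\sharp(b\cdot\nabla W+\mu\Delta W),\qquad I_2=\int\sigma(\epsilon-\kappa w^\flat)\cdot\nabla\varphi,$$

$$I_3=-\kappa\int\sigma^\flat\nabla\varphi\cdot w^\sharp,\qquad I_4=-\kappa\int\sigma^\sharp\nabla W\cdot w^\sharp .$$

By (4.1), $I_1\le CH$. Young's inequality, (4.2) and $|\nabla W|^2\le4W$ give

$$I_2\le\mu\int\sigma|\nabla\varphi|^2+\frac{\Lambda}{2\mu}+CH\le\mu\int\sigma^\flat|\nabla\varphi|^2+\frac\Lambda{2\mu}+CH .$$

In $I_3$, write $\sigma^\flat\nabla\varphi=\nabla\sigma^\flat-e^\varphi\nabla\rho$ and integrate by parts. By (2.1) and (2.2),

$$I_3=\kappa\int\sigma^\flat\sigma^\sharp+\kappa\int e^\varphi\nabla\rho\cdot w^\sharp\le\kappa\Big(A+\big\||\nabla\mathcal K|*(e^W|\nabla\rho|)\big\|_\infty\Big)\|\sigma^\sharp\|_1\le CH.$$

Finally, symmetrization as in the classical virial identity gives

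$$I_4=-\kappa a\iint(x-y)\cdot\nabla\mathcal K(x-y)\,\sigma^\sharp(x)\sigma^\sharp(y)\,dx\,dy\le0 .$$

Thus $H'+|I_4|\le CH+\Lambda/(2\mu)$, and Gronwall's inequality yields $\sup_tH+\int_0^T|I_4|\,dt\le C\mathcal E$. The moment bound follows from $\int\sigma W\le\int\rho e^WW+H$.

If $d=3$, then $x\cdot\nabla\mathcal K=-\mathcal K$, so $|I_4|=\kappa a\|w^\sharp\|_2^2$. Also $\|w^\flat\|_2^2\le C\|f^\flat\|_{6/5}^2\le CH$. This proves the last claim. ∎

**Lemma 4.2.** *For $t\in[0,T]$,*

$$\int_{\{\sigma>A\}}\sigma\le C\mathcal E,\qquad G_A\le\mathbf{KL}\le G_A+C\mathcal E,\qquad \mathbf{KL}\le C\mathcal E\log(e+\|\sigma\|_\infty). \tag{4.3}$$

*If $A<N\le\infty$ and $\omega=q_A-q_N$, then, with $C$ independent of $N$,*

$$(G_A-G_N)'\le-\frac\mu2\int\frac{|\nabla\omega|^2}\sigma+\kappa\int\omega\sigma+\frac\Lambda{2\mu}+C\mathcal E. \tag{4.4}$$

*Proof.* Where $\sigma>A\ge e\rho$, we have

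$$h\ge\int_\rho^\sigma\min\{\log(s/\rho),1\}\,ds=\sigma-(e-1)\rho\ge\sigma/e.$$

With Lemma 4.1 this gives the first estimate.

Next, $\mathbf{KL}=\int\!\int_\rho^\sigma\log(s/\rho)\,ds\,dx$, and the inner integral equals $h$ where $\sigma\le\rho$. For $s\ge\rho$,

$$\log\frac s\rho=\log_+\frac sA+\min\Big\{\log\frac s\rho,\log\frac A\rho\Big\}.$$

Since $0\le\log(A/\rho)\le CW$ by (2.1), we get $G_A\le\mathbf{KL}\le G_A+CH$. The third estimate follows from $G_A\le\|q\|_1\log_+\|\sigma\|_\infty$.

The continuity equation gives $G_N'=\int\nabla q_N\cdot u$. Therefore

$$(G_A-G_N)'=-\mu\int\frac{|\nabla\omega|^2}\sigma+\int\omega(\kappa\sigma-\nabla\cdot\mathbf v)+\int\nabla\omega\cdot\epsilon .$$

Young's inequality and $\|\omega\|_1\le C\mathcal E$ prove (4.4). ∎

For $d=3$, define

$$Z=\mu\frac{\nabla q}\sigma+\kappa w,\qquad D(t)=\int\sigma|Z|^2 .$$

**Lemma 4.3.** *If $d=3$, then $\displaystyle\int_0^T\big[G_A(t)+(T-t)D(t)\big]dt\le C\mathcal E$.*

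*Proof.* Let $f_1=\min\{\sigma,A\}-\rho=f-q$. Then $|f_1|\le A$ and $0\le f_1-f^\flat\le\min\{A,\sigma^\sharp\}$. By (4.1), $\|f_1\|_2^2\le C\mathcal E$, and hence

$$\int ff_1\le\|f_1\|_2^2+A\|q\|_1\le C\mathcal E. \tag{4.5}$$

Set $J=\mu G_A-\frac\kappa2\|w\|_2^2$. Using $\|w\|_2^2=-\int f\,\mathcal K*f$, we obtain

$$J'=\mu\int\nabla q\cdot u+\kappa\int w\cdot(\sigma u-\rho b+\mu\nabla\rho)=\int Z\cdot\sigma u-\kappa\int w\cdot(\rho b-\mu\nabla\rho).$$

By (3.1), $\sigma u=\sigma(b-Z+\epsilon)-\mu\nabla\min\{\sigma,A\}$. Also $\nabla q\cdot\nabla\min\{\sigma,A\}=0$ almost everywhere. Substituting and integrating by parts gives

$$J'=-D+\int\sigma Z\cdot\epsilon-\mu\int q\,\nabla\cdot b+\kappa\int f\,w\cdot b+\mu\kappa\int ff_1 .$$

The stress tensor identity $fw=\nabla\cdot(w\otimes w-\frac12|w|^2\mathrm{Id})$, used as in [16], shows that $|\int f\,w\cdot b|\le C\|w\|_2^2$. With (4.3) and (4.5), this gives

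$$J'+\tfrac12D\le\tfrac12\Lambda+C\mathcal E+C\|w\|_2^2 .$$

Since $J(0)\le\mu\mathbf{KL}(0)$, Lemma 4.1 yields

$$\mu G_A(t)+\frac12\int_0^tD\,ds\le\frac\kappa2\|w(t)\|_2^2+C\mathcal E .$$

Integrate over $t\in[0,T]$ and apply Lemma 4.1 again. ∎

The next lemma is the key to the sharp pointwise estimate. When the dissipation is moderate, it improves the mass bound in (4.3) by a power of $\mathcal E$.

**Lemma 4.4.** *If $d=3$ and $\mathcal E\le1$, then for almost every $t$,*

$$\int_{\{\sigma>2A\}}q\le C\mathcal E^{1/3}\big(\sqrt{\mathcal ED}+\mathcal E\big).$$

*Proof.* The function $q$ is Lipschitz with compact support, and $\|q\|_1+|\{q>0\}|\le C\mathcal E$ by (4.3). Define

$$p=q-A\log\Big(1+\frac qA\Big),\qquad U(x)=c_0\int\frac{q(y)}{|x-y|}\,dy,\qquad c_0=\frac{\kappa}{4\pi\mu}.$$

Then $0\le p\le q$, $\;q-p\le\sqrt{Aq}$ and $\nabla p=(q/\sigma)\nabla q$. On $\{\sigma>2A\}$ we have $p\ge(1-\log2)q$, so it suffices to estimate $\|p\|_1$.

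Since $\kappa w=-\mu\nabla U+\kappa\nabla\mathcal K*f_1$,

$$Y:=\nabla p-q\nabla U=\mu^{-1}q\,(Z-\kappa\nabla\mathcal K*f_1).$$

By (2.2), $q\le\sigma$ and the Cauchy–Schwarz inequality,

$$\|Y\|_1\le C\big(\sqrt{\mathcal ED}+\mathcal E\big). \tag{4.6}$$

*Step 1: an integrating factor.* We have $\nabla(pe^{-U})=e^{-U}\big(Y+(q-p)\nabla U\big)$. Testing $-\Delta U=(\kappa/\mu)q$ with $1-e^{-2U}$ gives

$$\int e^{-2U}|\nabla U|^2\le\frac\kappa{2\mu}\|q\|_1 .$$

Also $\|q-p\|_2^2\le A\|q\|_1$. The Sobolev inequality $\|g\|_{3/2}\le C\|\nabla g\|_1$ therefore yields

$$\|pe^{-U}\|_{3/2}\le C(\|Y\|_1+\mathcal E). \tag{4.7}$$

*Step 2: splitting the potential.* Let $\eta=1/(3c_0)$ and set

$$Q(x,r)=\int_{B(x,r)}q,\qquad r_x=\max\{r\ge0:Q(x,r)\ge\eta r\},\qquad q^*(x)=\sup_{r>0}r^{-3}Q(x,r).$$

The function $x\mapsto r_x$ is finite and upper semicontinuous. By Fubini's theorem, $U=U_1+U_2$ with

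$$U_1(x)=c_0\int_0^{r_x}\frac{Q(x,r)}{r^2}\,dr\le c_0\int_{B(x,r_x)}\frac{q(y)}{|x-y|}\,dy,\qquad U_2(x)=c_0\int_{r_x}^\infty\frac{Q(x,r)}{r^2}\,dr .$$

For $r>r_x$ we have $Q(x,r)\le\min\{q^*(x)r^3,\eta r,1\}$. In the manner of Hedberg [11], split the integral at $(1+q^*)^{-1/2}$ and at $1$. This gives $U_2\le C+\frac16\log(1+q^*)$.

The Hardy–Littlewood inequality $|\{q^*>s\}|\le C\|q\|_1/s$ now implies

$$\int_{\{q>0\}}e^{3U_2}\le C\int_{\{q>0\}}(1+q^*)^{1/2}\le C\big(|\{q>0\}|+\|q\|_1\big)\le C\mathcal E. \tag{4.8}$$

*Step 3: a small monotone vector field.* For $i=1,2,3$, let $O_i\subset\mathbb R$ be the union of the open intervals $(x_i-r_x,x_i+r_x)$ over $x\in\mathbb R^3$. Each such interval $I$ satisfies $\int_{\{y_i\in I\}}q\ge\eta|I|/2$. A compact subset of $O_i$ is covered by finitely many of these intervals, with no point in more than two of them. Hence $|O_i|\le4\|q\|_1/\eta$.

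Define $X_i(x)=|O_i\cap(-\infty,x_i)|$. The field $X$ is Lipschitz, and

$$|X|\le C\mathcal E,\qquad 0\le\nabla\cdot X\le3,\qquad (X(x)-X(y))\cdot(x-y)\ge0 .$$

Moreover $X(x)-X(y)=x-y$ whenever $|x-y|<r_x$. Symmetrization gives

$$\int Y\cdot X+\int p\,\nabla\cdot X=\frac{c_0}2\iint\frac{(X(x)-X(y))\cdot(x-y)}{|x-y|^3}\,q(x)q(y)\,dx\,dy\ge\frac12\int qU_1 .$$

Thus $\int pU_1\le6\|p\|_1+C\mathcal E\|Y\|_1$, and so

$$\int_{\{U_1>12\}}p\le\frac12\|p\|_1+C\mathcal E\|Y\|_1 .$$

On the complement, Hölder's inequality, (4.7) and (4.8) give

$$\int_{\{U_1\le12\}}p\le e^{12}\,\|pe^{-U}\|_{3/2}\Big(\int_{\{q>0\}}e^{3U_2}\Big)^{1/3}\le C\mathcal E^{1/3}(\|Y\|_1+\mathcal E).$$

Add the last two inequalities, absorb $\frac12\|p\|_1$, and use (4.6). ∎

For $d=2$, define

$$S=\int\sigma\log\sigma,\qquad \mathcal F=\mu S+\frac\kappa{4\pi}\iint\log|x-y|\,\sigma(x)\sigma(y)\,dx\,dy,$$

$$\gamma=1-\frac\kappa{8\pi\mu},\qquad V_0=\min_z\int|x-z|^2\rho^0\,dx .$$

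We use the logarithmic Hardy–Littlewood–Sobolev inequality [6]. For $g\ge0$ with mass $m>0$, finite entropy and finite second moment, it reads

$$-2\iint\log|x-y|\,g(x)g(y)\,dx\,dy\le m\int g\log g+m^2(1+\log\pi-\log m). \tag{4.9}$$

Its combination with $\mathcal F$ is standard for exact solutions [3].

**Lemma 4.5.** *If $d=2$, then $\mathcal F(t)\le C(1+\mathcal E)$ and $\mathbf{KL}(t)\le S(t)+C(1+\mathcal E)$.*

*Proof.* Let $\Xi=\mu\nabla\log\sigma+\kappa\nabla\mathcal K*\sigma$, so that $u=\mathbf v-\Xi+\epsilon$. Then

$$\mathcal F'=\int\sigma\,\Xi\cdot u\le\frac\Lambda4-\mu\int\sigma\nabla\cdot\mathbf v+\frac\kappa{4\pi}\iint\frac{(\mathbf v(x)-\mathbf v(y))\cdot(x-y)}{|x-y|^2}\sigma(x)\sigma(y)\,dx\,dy\le\frac\Lambda4+C.$$

We have $S(0)\le\mathbf{KL}(0)+\log A$ and $\log|x-y|\le|x|+|y|$. The moment bound of Lemma 4.1 therefore gives $\mathcal F(0)\le C(1+\mathcal E)$. The second claim follows from the same moment bound and $-\log\rho\le CW$. ∎

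For exact solutions of critical mass, the entropy can diverge only if all the mass concentrates at one point [2]. The next lemma shows how much loss such concentration requires.

**Lemma 4.6.** *Let $d=2$, $\kappa=8\pi\mu$, $\mathbf v=0$, $\sigma(\cdot,0)=\rho^0$ and $\mathcal L\le\ell<V_0/T$. Then $\sup_tS(t)\le C_\ell$, where $C_\ell$ may also depend on $\ell$ and $\rho^0$.*

*Proof.* Constants in this proof may depend on $\ell$ and $\rho^0$. By Lemma 4.1, $\int|x|^2\sigma\le C$.

Choose a radially nondecreasing, 1-Lipschitz function $\zeta$ that equals $|x|$ on $B(0,1)$, is constant outside $B(0,2)$, and has a smooth square. For $|z|\le R/2$, put

$$\Psi(x)=R^2\zeta\Big(\frac{x-z}R\Big)^2,\qquad \Gamma(t)=\int\sigma\Psi .$$

Then $|\nabla\Psi|^2\le4\Psi$, $\;|\nabla^2\Psi|\le C$, and

$$\Gamma'=\mu\iint\Big[\Delta\Psi(x)-2\frac{(\nabla\Psi(x)-\nabla\Psi(y))\cdot(x-y)}{|x-y|^2}\Big]\sigma(x)\sigma(y)\,dx\,dy+\int\sigma\epsilon\cdot\nabla\Psi .$$

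The bracket is bounded and vanishes when $x,y\in B(z,R)$. By Chebyshev's inequality, $\Gamma'\ge-CR^{-2}-2\sqrt{\Gamma\Lambda}$. Integrating the resulting inequality for $\sqrt{\Gamma+R^{-2}}$ gives

$$\sqrt{\Gamma(t)}\ge\sqrt{\Gamma(0)}-\sqrt{T\ell}-C/R .$$

Here $\Gamma(0)\ge\min_{z'}\int_{B(0,R/2)}|x-z'|^2\rho^0$, and this minimum tends to $V_0>T\ell$ as $R\to\infty$.

We can therefore fix a large $R$ and some $r\in(0,R/4)$ such that $\Gamma(t)\ge2r^2$ for all $t$ and all $|z|\le R/2$. Since $\Psi\le\min\{|x-z|^2,4R^2\}$,

$$m_z:=\int_{B(z,r)}\sigma\le1-\delta,\qquad\delta=\frac{r^2}{4R^2}.$$

For $|z|>R/2$, the same bound follows from Chebyshev's inequality when $R$ is large.

Apply (4.9) to $\sigma\mathbf 1_{B(z,r)}$. Its right side is at most $(1-\delta)\int_{B(z,r)}\sigma\log_+\sigma+Cm_z$. Integrate over $z\in\mathbb R^2$ and divide by $\pi r^2$. The left side acquires the weight $\Theta=|B(x,r)\cap B(y,r)|/(\pi r^2)$, which satisfies $0\le1-\Theta\le|x-y|/r$. Hence $-(1-\Theta)\log|x-y|\le1/r$, and

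$$-2\iint\log|x-y|\,\sigma(x)\sigma(y)\,dx\,dy\le(1-\delta)\int\sigma\log_+\sigma+C .$$

Finally, $\sigma\log_+(1/\sigma)\le|x|^2\sigma+e^{-|x|^2}$ gives $\int\sigma\log_+\sigma\le S+C$. Thus $\mathcal F\ge\mu\delta S-C$, and Lemma 4.5 completes the proof. ∎

These lemmas combine into the main result.

**Theorem 4.7.** *Let $\kappa>0$ and $T<T^*$, and let $(\sigma,u)$ be any admissible flow.*

*(i) If $d=3$, then*

$$\int_0^T\mathbf{KL}(t)\,dt\le C\mathcal E. \tag{4.10}$$

*(ii) If $d=2$ or $d=3$, then for every $t\in[0,T]$,*

$$\mathbf{KL}(t)\le C\mathcal E\left(1+\frac{\log(e+\|\sigma(t)\|_\infty)}{\log(e+1/\mathcal E)}\right), \tag{4.11}$$

*where the right side is $0$ if $\mathcal E=0$.*

*(iii) If $d=2$, there is a constant $\varepsilon_0>0$ such that $\sup_t\mathbf{KL}\le C\mathcal E$ whenever $\mathcal E\le\varepsilon_0$. If $\kappa<8\pi\mu$, then $\sup_t\mathbf{KL}\le C\mathcal E/\gamma$ for every value of $\mathcal E$.*

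*(iv) Under the hypotheses of Lemma 4.6, $\sup_t\mathbf{KL}\le C_\ell\,\mathcal L$.*

*Proof.* Part (i) follows from (4.3) and Lemma 4.3.

For (iii), the planar Sobolev inequality and the Cauchy–Schwarz inequality give

$$\int q\sigma=\|q\|_2^2+A\|q\|_1\le C\|\nabla q\|_1^2+C\mathcal E\le C\mathcal E\int\frac{|\nabla q|^2}\sigma+C\mathcal E .$$

If $\mathcal E\le\varepsilon_0$ with $\varepsilon_0$ small, then (4.4) with $N=\infty$ yields $G_A'\le\Lambda/(2\mu)+C\mathcal E$. Since $G_A(0)\le\mathcal E$, the first claim follows from (4.3).

If $\gamma>0$, then (4.9) gives $\mu\gamma S\le\mathcal F+C$. Lemma 4.5 implies $\mathbf{KL}\le C(1+\mathcal E)/\gamma$, which settles the case $\mathcal E>\varepsilon_0$. Part (iv) follows in the same way from Lemmas 4.5 and 4.6.

It remains to prove (ii). If $\mathcal E=0$, or if $\mathcal E$ exceeds a fixed positive constant, (4.11) follows from the last estimate in (4.3). For $d=2$ and small $\mathcal E$ it follows from (iii). So let $d=3$ and $0<\mathcal E\le A^{-8}$, and set

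$$\tau=\mathcal E^{1/4},\qquad N=1/\tau\ge A^2,\qquad \widetilde G=G_A-G_N=\int_{\{\sigma>A\}}\int_A^\sigma\log\frac{\min\{r,N\}}A\,dr\,dx .$$

Fix $t$. We claim that $\widetilde G(s)\le C\mathcal E$ for some $s\in[0,t]$ with $t-s\le2\tau$. If $t<2\tau$, take $s=0$.

Otherwise, Lemma 4.3 gives $\int_{t-2\tau}^{t-\tau}D\le C\mathcal E/\tau$. Hence $D(s)\le C\mathcal E/\tau^2$ at some time $s$ in this interval at which Lemma 4.4 applies. At that time,

$$\widetilde G(s)\le\|q\|_1\log2+\log N\int_{\{\sigma>2A\}}q\le C\mathcal E+C\mathcal E^{13/12}\log\frac1{\mathcal E}\le C\mathcal E .$$

This proves the claim.

Since $0\le\omega\le N\mathbf 1_{\{\sigma>A\}}$, inequality (4.4) gives $\widetilde G'\le CN\mathcal E+\Lambda/(2\mu)$. As $N(t-s)\le2$, we conclude that $\widetilde G(t)\le C\mathcal E$.

Finally, at time $t$,

$$\widetilde G\ge\|q_N\|_1\log\frac NA\ge\frac18\|q_N\|_1\log\frac1{\mathcal E},\qquad G_N\le\|q_N\|_1\log_+\|\sigma\|_\infty .$$

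Inserting these bounds into $\mathbf{KL}\le\widetilde G+G_N+C\mathcal E$ proves (4.11). ∎

In particular, for $\mathcal E\le1$ the pointwise error is linear in $\mathcal E$ whenever the peak density is bounded by a fixed power of $1/\mathcal E$. Combining (4.11) with (3.2) gives the following.

**Corollary 4.8.** *For $d=2,3$ and any mass, the KRnet of Section 3.2 with $n\ge1$ layers satisfies*

$$\sup_{t\le T}\mathbf{KL}(t)\le C\mathcal E\Big(1+\frac n{\log(e+1/\mathcal E)}\Big).$$

*The constant may depend on the prior, but not on $n$ or on the weights.*

## 5. Test problems

Two explicit families of flows show that Theorem 4.7 is sharp. Define the worst-case error

$$\mathcal R(\ell,P)=\sup\Big\{\sup_{t\le T}\mathbf{KL}(t):\ (\sigma,u)\text{ admissible},\ \sigma(\cdot,0)=\rho^0,\ \mathcal L\le\ell,\ \sigma\le P\Big\}.$$

The constructions work for every initial datum of Section 2, so extra regularity of $\rho$ cannot exclude them.

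### 5.1. Test problem 1: collapse of a small cluster in 3D

**Theorem 5.1.** *Let $d=3$ and $\kappa>0$. There are $\ell_0,P_0>0$ such that, for $0<\ell\le\ell_0$ and $P\ge P_0$,*

$$c\,\ell\Big(1+\frac{\log P}{\log(1/\ell)}\Big)\le\mathcal R(\ell,P)\le C\ell\Big(1+\frac{\log P}{\log(1/\ell)}\Big).$$

*In particular, $\mathcal R(\ell,\infty)=\infty$ for every $\ell>0$.*

*Proof.* The upper bound is (4.11). For the lower bound we compress a small cluster until attraction dominates diffusion, and then let it collapse like a uniform ball.

*Step 1: the profile.* Let $\psi$ be a smooth radial PDF supported in the unit ball, and let $\psi_\delta=\delta^{-3}\psi(\cdot/\delta)$. For $0<\delta\le r\le1$, put $B_r=B(0,r)$ and

$$\nu=\nu_{r,\delta}=|B_r|^{-1}\mathbf 1_{B_r}*\psi_\delta .$$

Then $\nu\le r^{-3}$, and $\nu$ vanishes outside $B_{r+\delta}$. Furthermore,

$$\|\nabla\mathcal K*\nu\|_2^2\le\frac Cr,\qquad\int\frac{|\nabla\nu|^2}\nu\le\frac C{r\delta},\qquad\Big|\nabla\mathcal K*\nu-\frac x{4\pi r^3}\Big|\le\frac{C\delta}{r^3}\ \text{ on }B_{r+\delta}. \tag{5.1}$$

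The first bound follows from $\|\nu\|_{6/5}\le r^{-1/2}$. For the second, the Cauchy–Schwarz inequality gives $|\nabla\nu|^2/\nu\le Cr^{-3}\delta^{-2}$, and $\nabla\nu$ is supported in a shell of volume $Cr^2\delta$. For the third, the field of the uniform ball is $x/(4\pi\max\{r,|x|\}^3)$, which has Lipschitz constant $Cr^{-3}$.

Now let $r$ and $\delta$ depend on time. The density $\nu$ is the law of $r\xi+\delta\xi'$, where $\xi$ is uniform on $B_1$ and $\xi'$ is independent with law $\psi$. It is transported by $\tilde u(x)=\mathbb E[\dot r\xi+\dot\delta\xi'\mid r\xi+\delta\xi'=x]$. The flux $\nu\tilde u$ is smooth in $x$, and

$$|\tilde u-(\dot r/r)x|\le|\dot\delta-\delta\dot r/r|\quad\text{on }\{\nu>0\}. \tag{5.2}$$

*Step 2: the flow.* Fix $r_0\le1$ with $2\pi r_0^2/\kappa\le T$, and start from $\nu_0=\nu_{r_0,r_0}$. Take $m<r_0/2$ so small that $m\nu_0\le\rho/2$ on $[0,T]$. Define an admissible flow by

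$$\sigma=\rho+m(\nu-\nu_0),\qquad \sigma u=\rho\mathcal A[\rho]+m\nu\tilde u .$$

Let $\rho_1=\rho-m\nu_0\ge\rho/2$. By (3.1), $\sigma\epsilon=j_1+j_2$, where

$$j_1=\kappa\rho_1w+m(\nu_0b-\mu\nabla\nu_0),\qquad j_2=m\nu(\tilde u-b+\kappa w)+\mu m\nabla\nu, \tag{5.3}$$

and $w=m\nabla\mathcal K*(\nu-\nu_0)$. Since $\sigma=\rho_1+m\nu$, we have $\sigma|\epsilon|^2\le|j_1|^2/\rho_1+|j_2|^2/(m\nu)$, where the last term is $0$ on $\{\nu=0\}$. Then (5.1) yields

$$\Lambda\le Cm\Big(\frac1{r\delta}+\int\nu\,|\tilde u+\kappa m\nabla\mathcal K*\nu|^2\Big). \tag{5.4}$$

*Step 3: the cost of collapse.* Choose

$$\dot r=-\frac{\kappa\max\{r,m\}}{4\pi r^2},\qquad\delta=r\min\{1,(r/m)^{2/3}\}.$$

Any radius $r_1\in(0,r_0)$ is reached in time less than $2\pi r_0^2/\kappa\le T$. Keep $r=r_0$ at first, which costs no loss, and start the motion so that $r(T)=r_1$.

While $r\ge m$, estimates (5.1), (5.2) and (5.4) give $\Lambda\le Cm/r^2$. Hence $\Lambda\,dt\le Cm\,|dr|/r$.

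While $r<m$, we have $\dot\delta=\frac53\delta\dot r/r$ and $\dot r/r=-\kappa m/(4\pi r^3)$. The linear fields in (5.1) and (5.2) cancel, so $|\tilde u+\kappa m\nabla\mathcal K*\nu|\le Cm\delta/r^3$ on $\{\nu>0\}$. Hence

$$\Lambda\,dt\le C\Big(\frac r\delta+\frac{m^2\delta^2}{r^4}\Big)|dr|=2C\Big(\frac mr\Big)^{2/3}|dr| .$$

Integrating over both stages gives $\mathcal L\le Cm\log(1/m)$, **uniformly in $r_1$**.

*Step 4: the error.* Take $m=c\ell/\log(1/\ell)$ with $c$ small, so that $\mathcal L\le\ell$, and take $r_1=(2m/P)^{1/3}$. For $P\ge2A$ and small $\ell$, we have $r_1<r_0$ and $\sigma\le A+P/2\le P$.

The function $g_A$ is nondecreasing and satisfies $g_A(s)\ge s\log(s/(eA))$. By (4.3) and Jensen's inequality,

$$\mathbf{KL}(T)\ge\int g_A(m\nu)\ge m\log\frac m{eA|B_{2r_1}|}\ge m(\log P-C).$$

For $P\ge P_0$, this is at least $c\ell\log P/\log(1/\ell)$.

To obtain the term $c\ell$, take instead $r=\delta=r_0(1-t/(2T))$ in Step 2. Then (5.3) gives $|\epsilon|\le Cm$, so $\mathcal L\le Cm^2$. Also $\sigma\le2A$ for small $m$. Pinsker's inequality gives $\mathbf{KL}(T)\ge\frac12m^2\|\nu(T)-\nu_0\|_1^2\ge cm^2$. Choose $m$ to be a small multiple of $\sqrt\ell$. ∎

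The last family also satisfies $\int_0^T\mathbf{KL}\,dt\ge cm^2$. Thus the linear rate in (4.10) is optimal.

### 5.2. Test problem 2: rescaled solutions in 2D without advection

We use a known fact for $d=2$ and $\mathbf v=0$ [2, 3]. If $\kappa\le8\pi\mu$, then $T^*=\infty$. If $\kappa>8\pi\mu$, then $T^*<\infty$ and $\int\rho\log\rho$ is unbounded above as $t\uparrow T^*$.

**Theorem 5.2.** *Let $d=2$ and $\mathbf v=0$.*

*(i) If $\kappa<8\pi\mu$, then $\liminf_{\ell\to\infty}\mathcal R(\ell,\infty)/\ell\ge1/(4\mu\gamma)$. Thus the factor $1/\gamma$ in Theorem 4.7(iii) is necessary.*

*(ii) If $\kappa=8\pi\mu$, then $\mathcal R(\ell,\infty)<\infty$ if and only if $\ell<V_0/T$.*

*(iii) If $\kappa>8\pi\mu$, then $\mathcal R(\ell,\infty)=\infty$ for $\ell\ge(V_0/T)(1-T/T^*)^2$.*

*Proof.* Translate so that $\rho^0$ has mean zero. The virial identity gives $V(\tau):=\int|x|^2\rho(x,\tau)\,dx=V_0+4\mu\gamma\tau$.

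For $\tau_1\in(T,T^*)$, we use the scaling symmetry of the planar equation. Set

$$k=\frac1T-\frac1{\tau_1},\qquad\lambda=1-kt,\qquad\tau=\frac t\lambda,\qquad\sigma(x,t)=\lambda^{-2}\rho(x/\lambda,\tau).$$

Then $\dot\tau=\lambda^{-2}$, $\;\tau(T)=\tau_1$ and $\mathcal A[\sigma](x,t)=\lambda^{-1}\mathcal A[\rho](x/\lambda,\tau)$. So $\sigma$ is an admissible flow with velocity $u=\mathcal A[\sigma]-kx/\lambda$, and

$$\mathcal L=k^2\int_0^TV(\tau(t))\,dt,\qquad\mathbf{KL}(T)\ge\int\rho(\tau_1)\log\rho(\tau_1)+2\log\frac{\tau_1}T-\log A . \tag{5.5}$$

Gaussians minimize $\int\rho\log\rho$ at a given variance, so $\int\rho(\tau_1)\log\rho(\tau_1)\ge-\log(\pi eV(\tau_1))$.

If $\gamma\le0$, then $\mathcal L\le(V_0/T)(1-T/\tau_1)^2$. As $\tau_1\uparrow T^*$, the lower bound in (5.5) is unbounded. This is due to its first term if $\gamma<0$ and to its second term if $\gamma=0$. Together with Theorem 4.7(iv), this proves (ii) and (iii).

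If $\gamma>0$, then $\int_0^T\tau\,dt\le(T/k)\log(\tau_1/T)$ and $kT\le1$. Therefore

$$\mathcal L\le\frac{V_0}T+4\mu\gamma\log\frac{\tau_1}T,\qquad\mathbf{KL}(T)\ge\log\frac{\tau_1}T-C .$$

Letting $\tau_1\to\infty$ proves (i). ∎

## 6. Conclusion

For every mass, the Lagrangian loss controls the KL error of the KS system in the sense of Theorem 4.7, with constants independent of the approximation. In 3D the control is linear after integration in time, and its pointwise form carries the optimal factor $1+\log P/\log(1/\ell)$. In the absence of advection, a bound of the form $\sup_t\mathbf{KL}\le C\mathcal L$, as stated in [8], holds for all admissible flows starting from $\rho^0$ exactly when $d=2$ and $\chi M<8\pi\mu$.

As in [8], the analysis concerns the continuous loss. Monte Carlo error, kernel smoothing and discontinuous initial data are not treated. The lower bounds are attained in the class of admissible flows, and we do not claim that a KRnet of prescribed size attains them. For supercritical mass in 2D without advection, the loss threshold lies between $\varepsilon_0$ and $(V_0/T)(1-T/T^*)^2$; its exact value is not determined here.
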